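# Local Minimization of Deep Energy Networks Stays PLS-Hard When Every Weight Is Slightly Perturbed

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based reasoning stops at a local minimum of a learned energy. Reaching one is hard in the worst case, but learned weights are noisy, and a little noise makes many local search problems easy. We show that this does not happen for deep energies. Consider fully connected networks of polynomial depth with ReLU, softplus, SiLU, GELU or tanh activations, whose weights and Lipschitz constant are polynomially bounded. Finding a point within constant distance of a local minimum over a box is PLS-hard, and it remains so when every weight and bias is changed arbitrarily by up to an inverse polynomial amount. Hence no algorithm has polynomial smoothed complexity, unless all of PLS can be solved in randomized polynomial time. For ReLU networks with generic biases the problem also lies in PLS. The shallow difference-of-convex (DC) energies of Tschernutter, Diego-Castro and Kasiński behave differently. Suppose their output weights are negative, and that the magnitudes of these weights and the curvature are polynomially bounded above and below. Then Gaussian noise on the hidden layer makes the unmodified DC algorithm reach a strict local minimum in polynomially many expected steps, even from the worst starting point.

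## 1 Introduction

A system that reasons by optimization can spend more time on a harder question, but it has to know when to stop. In energy-based iterative reasoning [9, 10], a problem $y$ is answered by searching for a local solution of

$$\operatorname{argmin}_x E_\theta(x,y), \tag{1}$$

and arrival at a local minimum is the signal to stop. The energy is usually a multilayer network, and the search is gradient descent. Tschernutter, Diego-Castro and Kasiński [25] objected that this search need not arrive. They proposed, up to an additive constant, the shallow energy

$$E(x)=\frac\rho2\|x\|_2^2-\langle\xi,x\rangle+\sum_{i=1}^N\alpha_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad \alpha_i\le0, \tag{2}$$

where $\sigma$ is the ReLU and the coefficients depend on $y$. They proved that the difference-of-convex algorithm (DCA) terminates finitely on (2), and they observed fewer than ten iterations in experiments. From now on we fix $y$ and omit it.

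Whether (2) is really easier to minimize locally than a deep energy was left open, for three reasons: (i) finite termination allows exponentially many steps, (ii) the failure of gradient descent does not exclude a better algorithm for deep energies, and (iii) worst-case hardness may depend on exactly tuned coefficients, which training does not produce. Smoothed analysis [24] is designed for this situation. An adversary chooses the parameters, small Gaussian noise is added, and the algorithm must solve the perturbed instance.

There is a reason to expect noise to help every architecture. A function of polynomial range admits only polynomially many successive improvements of inverse polynomial size. To be hard for local search, a landscape must therefore keep structure on energy scales far below the noise. We show that depth can protect such structure, even when all absent connections between consecutive layers are filled with noise. Our contributions are the following.

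1. We reduce every PLS problem to local minimization of a polynomially Lipschitz, fully connected network of polynomial depth over a box. One reduction works for **all** parameter vectors in a ball of inverse polynomial radius (Theorem 1).
2. We deduce that, unless PLS has randomized polynomial algorithms, no algorithm solves this problem in smoothed polynomial time. This holds even if the algorithm chooses the perturbation itself (Corollary 1).
3. We observe that PLS is also an upper bound for ReLU networks with generic biases (Proposition 1).
4. We prove that DCA on (2) has polynomial smoothed complexity when $\rho$ and the $|\alpha_i|$ are polynomially bounded above and below (Theorem 2).

## 2 Related Work

**Complexity of Local Minimization.** The class PLS of local search problems was introduced in [16], and finding a locally maximal cut is complete for it [22]. In continuous optimization, finding local minimizers of quadratic programs is NP-hard [1]. PLS-completeness is known for highly accurate stationary points on unbounded domains [14] and for constrained second-order stationary points [17]. These results concern exactly specified instances. At inverse polynomial accuracy, approximate local optima and approximate second-order stationary points can be found efficiently [15, 20].

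**Smoothed Local Search.** Noise yields polynomial bounds for $k$-means [3] and for local max-cut on complete graphs [2], and a quasi-polynomial bound on arbitrary graphs [11]. See [12] for a general framework and [7] for a recent model in continuous optimization. Michel and Scott [19] prove a superpolynomial smoothed lower bound for one particular heuristic. Our lower bound applies to all algorithms. The proof of our upper bound follows the distinction between steps with few and with many switches used by Arthur and Vassilvitskii [4].

**Hardness Under Noise.** Smoothed hardness is known for Nash equilibria [6] and for learning networks with perturbed parameters [8]. We use the parameter noise model of [8]. The argument of [6] starts from hardness at inverse polynomial accuracy, which approximate local optimality lacks. Closest in spirit is the hardness of relatively approximate equilibria in congestion games [23]. Those games have weights on exponentially separated scales, and additive noise would erase the small ones. We know of no earlier hardness result for minimizing a network over its input when all its parameters are perturbed additively.

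## 3 Deep Energies That Stay Hard

A *network* alternates affine maps with a fixed activation $\varphi$, which is ReLU or one of the *smooth activations* softplus, SiLU, GELU and tanh. It has no skip connections. A *$\delta$-perturbation* changes every entry of every weight matrix and bias vector, including the zero entries, by at most $\delta$. We minimize over $X=[-2,2]^n$.

In this section $\|\cdot\|$ is the maximum norm, $t_+=\max(t,0)$, and $a=b\pm c$ means $|a-b|\le c$. We reduce from local max-cut: given a graph with nonnegative integer edge weights, find a cut that no move of a single vertex improves. "Polynomial" refers to the encoding length of this graph.

### 3.1 Graded Energy Landscapes

Let $S(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. A *smooth circuit* has constant depth, polynomial size and polynomially bounded coefficients, and alternates affine maps with the units $t$, $t^2$, $t_+^3$ and $S(t)$.

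We first give each variable its own energy scale.

**Lemma 1.** *From a weighted graph one can construct, in polynomial time, numbers $1=\lambda_1\ge\dots\ge\lambda_{n+1}$ with $\vartheta_k:=\lambda_{k+1}/\lambda_k\in\{1,1/8\}$ and smooth circuits $F_k(x_1,\dots,x_k)$, $1\le k\le n$, such that the functions*

$$g_k=\sum_{l\ge k}\frac{\lambda_l}{\lambda_k}\,\partial_kF_l \tag{3}$$

*have the following properties.*

1. *On each edge of $[-1,1]^n$ parallel to the $k$-th axis, $g_k$ is constant with value in $\frac12\mathbb Z$.*
2. *From any $z\in\{\pm1\}^n$ with $z_kg_k(z)\le0$ for all $k$, a locally maximal cut can be read off in polynomial time.*

*The proof is in Appendix A.1.* □

Choose a polynomially bounded $B\ge1$ such that, for all $i$ and all $x,x'\in[-3,3]^n$,

$$\sum_l|\partial_iF_l(x)|\le B,\qquad \sum_l|\partial_iF_l(x)-\partial_iF_l(x')|\le B\|x-x'\|.$$

Then $|g_k|\le B$ and $g_k$ is $B$-Lipschitz on this cube. Set

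$$\tau=\frac1{16B},\qquad M=\frac{2B}{\tau^2},\qquad h=\frac1{1024M^2},\qquad \eta=\frac1{48Mn}.$$

We also need a kink function $\kappa$. For ReLU, let $r=0$ and $\kappa=\sigma$. For smooth activations, let $r>0$ and $\kappa(t)=\int_{-\infty}^tS\big(\frac{v+r}{2r}\big)\,dv$. This function is convex and equals $\sigma$ outside $[-r,r]$. Since $S(1-S)\le S'\le2$, it satisfies

$$\kappa'(1-\kappa')\le 2r\kappa''\le2. \tag{4}$$

The network will pass on a state $(a,\mu,x_1,\dots,x_k)$ and discard one variable at a time. For $1\le k\le n$, put

$$t=t(x_k)=1+x_k-2\kappa(x_k),\qquad \zeta=Mt_+^3-h-\vartheta_k\mu,$$

$$T_k(a,\mu,x_1,\dots,x_k)=\Big(\vartheta_ka+F_k+\tfrac t4+M|t|^3,\ \ \vartheta_k\mu+\kappa(\zeta),\ \ x_1,\dots,x_{k-1}\Big). \tag{5}$$

With $T_{n+1}(x)=(0,0,x)$ and $T_0(a,\mu)=a-\mu$, the ideal energy is $T_0\circ T_1\circ\dots\circ T_{n+1}$.

Here $t=1-|x_k|$ for $|x_k|\ge r$, and $t\in[1-r,1]$ otherwise. The accumulator $a$ collects the terms $F_k$ and penalizes variables that leave $\{\pm1\}$. The running maximum $\mu$ refunds the largest penalty, so that one variable at a time may cross the cube. Variables of small scale are discarded first, and their contribution is damped afterwards.

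Below, $P$ denotes a polynomially bounded quantity that may change from line to line. It never depends on $r$ or on the accuracy $\varepsilon$. We choose first $r$ (if it is not zero) and then $\varepsilon$ as sufficiently small inverse polynomials. In particular,

$$(n+2)(r+\varepsilon)\le h/2. \tag{6}$$

For a ReLU network, a *slope choice* at $x$ assigns to each neuron an element of $\partial\sigma$ at its preactivation. Derivatives then mean backpropagation with these slopes. Two derivative arrays are *$\varepsilon$-close* if the absolute differences of their entries sum to at most $\varepsilon$.

**Lemma 2.** *One can construct in polynomial time a network with polynomially bounded size and parameters, and an inverse polynomial $\delta$, such that every $\delta$-perturbation has the form*

$$\tilde E=\tilde T_0\circ\dots\circ\tilde T_{n+1},$$

*where $\tilde T_k$ acts between the same state spaces as $T_k$, and the following holds. Fix $x\in X$ and any slope choice. Let $w^k=(a_k,\mu_k,\dots)$ be the state entering $\tilde T_k$. For $1\le k\le n$, let $\hat x_k$ be its last coordinate and $t_k=t(\hat x_k)$. There are $s_k\in[-1,1]$, $\zeta_k\in\mathbb R$ and $\beta_k\in\partial\kappa(\zeta_k)$, with $s_k=\operatorname{sign}\hat x_k$ whenever $|\hat x_k|\ge\frac12$, such that:*

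1. *$\hat x_k=x_k\pm\varepsilon$, $\ \mu_n=0\pm\varepsilon$, and*
$$\zeta_k=M(t_k)_+^3-h-\vartheta_k\mu_k\pm\varepsilon,\qquad \mu_{k-1}=\vartheta_k\mu_k+\kappa(\zeta_k)\pm\varepsilon.$$
2. *The Jacobian of each $\tilde T_k$ is $\varepsilon$-close to the one obtained by differentiating $T_k$ at $\hat x$ with $t'=-s_k$ and $\kappa'(\zeta)=\beta_k$.*
3. *For ReLU, the two occurrences of $\kappa$ in $T_k$ are single neurons with slopes $(1+s_k)/2$ and $\beta_k$. Item 2 also holds for derivatives with respect to their activations.*
4. *For smooth activations, $-s_k,\zeta_k,\beta_k$ are the exact values of $t',\zeta,\kappa'(\zeta)$ at $w^k$. The second derivatives of $\tilde T_k$ and $T_k$ at $w^k$ are $\varepsilon$-close.*

*The proof is in Appendix A.2.* □

Since $\kappa\ge0$, item 1 gives $\mu_k\ge-(n+1)\varepsilon$. If $\beta_k>0$ then $\zeta_k\ge-r$, so (6) yields

$$\beta_k>0\quad\Longrightarrow\quad M(t_k)_+^3\ge h/2. \tag{7}$$

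### 3.2 Local Minima After Perturbation

Fix a $\delta$-perturbation $\tilde E$. Let $x$ be a local minimum of $\tilde E+e$ on $X$. For smooth activations we take $e=0$. For ReLU we allow any $C^1$ function $e$ with $\|\nabla e\|\le\varepsilon\lambda_n$ on $X$. We start with a standard first-order condition.

**Lemma 3.** *For a suitable slope choice, the gradient $G$ of $\tilde E$ at $x$ satisfies*

$$|G_i|\le\varepsilon\lambda_n\ \text{ if }|x_i|<2,\qquad \operatorname{sign}(x_i)\,G_i\le\varepsilon\lambda_n\ \text{ if }|x_i|=2.$$

*For ReLU, the choice can be made so that a neuron has slope $0$ or $1$ whenever the derivative of $\tilde E$ with respect to its activation is negative. The proof is in Appendix A.3.* □

Fix this choice. Let $p_k=(\pi_k,\nu_k,q_{k,1},\dots,q_{k,k})$ be the derivative of the output with respect to $w^k$, and define

$$\Pi_k=\prod_{i<k}(1-\beta_i),\qquad \omega_k=\beta_k\Pi_k,\qquad u_k=\tfrac14+3Mt_k|t_k|-3M(t_k)_+^2\,\omega_k.$$

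Note that $\Pi_k=1-\sum_{i<k}\omega_i$, so the $\omega_k$ are nonnegative and sum to at most one. The number $u_k$ is the net force with which the penalties push $x_k$ outward.

The next lemma is the central step. Noise leaks from small-scale variables into large-scale ones, and at a general point this leak can overwhelm the small-scale gradient. At a local minimum, however, the derivatives in the large-scale variables vanish, and so does the effect of the leak.

**Lemma 4.** *The point $x$ lies in the interior of $X$, and for $1\le k\le n$,*

$$\pi_{k-1}=\lambda_k(1\pm P\varepsilon),\qquad \nu_{k-1}=-\lambda_k(\Pi_k\pm P\varepsilon),\qquad \max_{l\ge k-1}\|p_l\|\le P\lambda_k,$$

$$|g_k(\hat x)-s_ku_k|\le 1/32. \tag{8}$$

*The proof is in Appendix A.4.* □

Equation (8) could still hold on a ridge, where $s_k$ or $\beta_k$ takes an intermediate value. Local minimality excludes this.

**Lemma 5.** *For every $k$, we have $|s_k|\ge\frac12$ and $\omega_k(1-\beta_k)\le\eta$. The proof is in Appendix A.5.* □

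**Theorem 1.** *Let $\varphi$ be ReLU, softplus, SiLU, GELU or tanh. From a weighted graph one can construct, in polynomial time, a network with polynomially bounded depth, width and parameters, and an inverse polynomial $\delta>0$, such that every $\delta$-perturbation $\tilde E$ satisfies the following.*

1. *$\tilde E$ has a polynomially bounded Lipschitz constant on $X$.*
2. *Every local minimum of $\tilde E$ on $X$ is within distance $1/8$ of a vector $z\in\{\pm1\}^n$ from which a locally maximal cut can be read off.*

*For ReLU there is also a version, without conclusion 1, in which conclusion 2 holds for $\frac\rho2\|x\|_2^2-\langle\xi,x\rangle+\tilde E(x)$, for all $\rho\in[0,2]$ and $\|\xi\|\le2$.*

*Proof.* Take the network of Lemma 2. Conclusion 1 is shown at the end of Appendix A.4. We prove conclusion 2 for the local minimum $x$ fixed above.

If some $\beta_k$ exceeds $\frac12$, let $k^*$ be the first such index. Lemma 5 gives $\omega_i\le2\eta$ for $i<k^*$ and $\Pi_{k^*}(1-\beta_{k^*})\le2\eta$. Hence

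$$\omega_{k^*}\ge1-2n\eta=1-\frac1{24M}.$$

Whether or not $k^*$ exists, every other index $k$ has $\omega_k\le\frac12$. For such $k$ we have $|u_k-\frac14|\ge\frac32Mt_k^2$, while (8) and Lemma 5 give $|u_k|\le2B+\frac1{16}$. Therefore $|t_k|\le\tau$, so $\hat x_k$ is within $\tau$ of $\pm1$.

Suppose that $k^*$ exists. By (7), $t_{k^*}>0$, so $\hat x$ is within $\tau$ of an edge of the cube in direction $k^*$. By Lemma 1, $g_{k^*}(\hat x)$ is within $B\tau=\frac1{16}$ of $\frac12\mathbb Z$. On the other hand, $u_{k^*}\in[\frac14,\frac38]$, so $|s_{k^*}u_{k^*}|\in[\frac18,\frac38]$. This contradicts (8).

Thus all $\beta_k\le\frac12$, which forces $\zeta_k\le0$ and $\kappa(\zeta_k)\le r$. By Lemma 2, $\mu_k\le(n+1)(r+\varepsilon)$, and then (6) gives $M(t_k)_+^3\le2h$. It follows that $(t_k)_+\le1/(8M)$ and $u_k\le\frac5{16}$. Put $z=\operatorname{sign}\hat x$. Then $s_k=z_k$, and

$$z_kg_k(z)\le u_k+\tfrac1{32}+B\tau\le\tfrac{13}{32}.$$

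The left side lies in $\frac12\mathbb Z$, so it is nonpositive. Lemma 1 now yields the cut, and $\|x-z\|\le\tau+\varepsilon\le\frac18$.

For the last version, shift the output so that it is positive on $X$ under every perturbation. Append $L$ single-neuron layers $v\mapsto\sigma(3v+1)$. After perturbation these form an affine map of slope at least $2^{L-1}$. Dividing the energy by this slope turns the quadratic and linear terms into an admissible function $e$ once $6\cdot2^{1-L}\le\varepsilon\lambda_n$. A polynomial $L$ suffices. □

**Corollary 1.** *Fix one of the activations above. Suppose a randomized algorithm receives an arbitrary network with independent $\mathcal N(0,\gamma^2)$ noise added to all parameters, and with probability at least $\frac12$ returns a point within distance $\frac12$ of one of its local minima on $X$. Suppose its running time is polynomial in the network size, the largest parameter, the Lipschitz constant on $X$ and $1/\gamma$. Then every PLS problem can be solved in expected polynomial time. The same holds if the algorithm may instead choose its own $\gamma$-perturbation.*

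*Proof.* Let the network of Theorem 1 have $D$ parameters, and put $\gamma=\delta/(10D)$. By Chebyshev's inequality, the noise is a $\delta$-perturbation with probability at least $0.99$. In that case the signs of a successful output equal $z$. Check the resulting cut and repeat if necessary. Local max-cut is PLS-complete [22]. Theorem 1 covers chosen perturbations as well. □

For ReLU networks the class PLS is the right one. Perturbed biases give the kink qualification of Griewank and Walther [13], under which local minimality can be tested one neuron at a time.

**Proposition 1.** *Fix the weight matrices of a ReLU network. For all bias vectors outside a finite union of hyperplanes, every local optimum of a single-flip search over activation patterns yields a local minimum on $X$. For rational data, this search is in PLS. The proof is in Appendix A.6.* □

## 4 Polynomial Termination for Shallow DC Energies

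We return to (2) on $\mathbb R^n$. Let $H(t)=1$ for $t\ge0$ and $H(t)=0$ otherwise. The DCA iteration of [25] is

$$x^{k+1}=\frac1\rho\Big(\xi+\sum_i|\alpha_i|\,w_i\,H(\langle w_i,x^k\rangle+b_i)\Big). \tag{9}$$

**Assumption 1.** For some $K\ge1$ and $0<\gamma\le1$, we have $\rho\in[1/K,K]$, $\alpha_i\in[-K,-1/K]$ and $\|\xi\|_2\le K$. The vectors $(w_i,b_i)$ are independent Gaussians with covariance $\gamma^2I$ and arbitrary means of Euclidean norm at most $K$.

**Theorem 2.** *Under Assumption 1, let $T$ be the largest number of steps that (9) takes to reach a fixed point, over all starting points. Then $\mathbb E\,T$ is bounded by a polynomial in $n,N,K$ and $1/\gamma$. Almost surely, every fixed point is a strict local minimum. The proof is in Appendix A.7.* □

One may also perturb $\rho$, $\alpha$ and $\xi$ independently, restoring signs by absolute values. With probability $1-p$, Assumption 1 then holds with $K$ polynomial in $n$, $N$, the original magnitudes, $1/\gamma$ and $1/p$. So the same kind of noise that leaves deep energies hard makes (2) tractable.

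Some nondegeneracy is needed for the last sentence of Theorem 2. For $E(x)=x^2/2+x-\sigma(x)$, the origin is a fixed point of (9) but not a local minimum. The unconditional claim in [25, Lemma 4] therefore needs a proviso, which random biases supply.

## 5 Conclusion

Perturbing all parameters by an inverse polynomial amount does not remove the PLS-hardness of local minimization for networks of polynomial depth. Under Assumption 1, such noise does turn the finite termination of DCA into a polynomial bound. Unless PLS is easy, the architectural restriction in [25] thus provides a guarantee that no optimizer can provide for general deep energies.

**Limitations.** First, the hard networks are neighborhoods of constructed networks of polynomial depth. We make no claim about trained networks or constant depth. Second, the lower bound concerns proximity to a local minimum in a box. Some energy differences are exponentially small, and it does not make approximate stationarity at inverse polynomial accuracy hard. Third, the version with a direct linear term gives up the polynomial Lipschitz bound. Finally, Theorem 2 uses the sign constraint in (2), and its polynomial is far larger than the iteration counts observed in [25].

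## References

[1] A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 2022.

[2] O. Angel, S. Bubeck, Y. Peres, and F. Wei. Local max-cut in smoothed polynomial time. *STOC*, 2017.

[3] D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the k-means method. *Journal of the ACM*, 2011.

[4] D. Arthur and S. Vassilvitskii. Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method. *SIAM Journal on Computing*, 2009.

[5] A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. *SIAM Journal on Computing*, 1984.

[6] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.

[7] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

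[8] A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. arXiv:2302.07426, 2023.

[9] Y. Du, S. Li, J. Tenenbaum, and I. Mordatch. Learning iterative reasoning through energy minimization. *ICML*, 2022.

[10] Y. Du, J. Mao, and J. Tenenbaum. Learning iterative reasoning through energy diffusion. *ICML*, 2024.

[11] M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Transactions on Algorithms*, 2017.

[12] Y. Giannakopoulos, A. Grosz, and T. Melissourgos. On the smoothed complexity of combinatorial local search. arXiv:2211.07547, 2024.

[13] A. Griewank and A. Walther. First- and second-order optimality conditions for piecewise smooth objective functions. *Optimization Methods and Software*, 2016.

[14] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

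[15] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[16] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 1988.

[17] A. Kontogiannis, I. Panageas, and V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.

[18] M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM Journal on Computing*, 1990.

[19] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. Preprint, 2024.

[20] J. B. Orlin, A. P. Punnen, and A. S. Schulz. Approximate local search in combinatorial optimization. *SIAM Journal on Computing*, 2004.

[21] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[22] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 1991.

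[23] A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. *STOC*, 2008.

[24] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

[25] D. Tschernutter, D. Diego-Castro, and M. Kasiński. A difference-of-convex functions approach to energy-based iterative reasoning. *NeurIPS*, 2025.

## A Mathematical Appendix

### A.1 Proof of Lemma 1

Let the graph have $d$ vertices, and let the weight $c(A)$ of every cut $A$ be less than $2^m$. Write $c_j(A)=\lfloor c(A)/2^{m-j}\rfloor$, so that $c_0=0$ and $c_m=c$.

**A discrete potential.** There are $m$ levels, each with two $d$-bit buffers and a selector bit. Switching between two copies is a classical device in PLS reductions [18, 22]. At level $j$, let $A_j$ be the cut in the selected buffer and $A'_j$ the cut in the spare one.

For a cut $A$, let $R_j(A)$ be $c_j(A)-2c_{j-1}(A_{j-1})$ clipped to $[-1,2]$. For $j=1$ the second term is zero. The *candidates* at level $j$ are $A_{j-1}$ and $A_{j+1}$, where these exist, and the $d$ single-vertex modifications of $A_j$. Let $A_j^*$ be the first candidate that maximizes $R_j$, and let $D_j\le d$ be the Hamming distance from $A'_j$ to $A_j^*$. Define

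$$\Phi=\sum_{j=1}^m8^{2-j}\big(D_j-16d\,R_j(A_j)\big).$$

Suppose no bit flip lowers $\Phi$. A spare bit at level $j$ affects only $D_j$, so $A'_j=A_j^*$. If $R_j(A_j^*)>R_j(A_j)$, flipping the selector would change $\Phi$ by at most

$$8^{2-j}\Big(-16d+\tfrac38\cdot16d+\big(8+1+\tfrac18\big)d\Big)<0.$$

Here the second term accounts for $R_{j+1}$, and the third for $D_{j-1},D_j,D_{j+1}$. Thus no candidate improves $R_j$.

We have $R_1\in\{0,1\}$, and $R_j(A_{j-1})\in\{0,1\}$ for $j\ge2$. Hence $R_j(A_j)\ge0$ for all $j$. Suppose $j$ is the first index with $R_j(A_j)=2$. Then $j\ge2$ and $c_{j-1}(A_j)>c_{j-1}(A_{j-1})$. As $R_{j-1}(A_{j-1})\in\{0,1\}$, the candidate $A_j$ improves $R_{j-1}$, a contradiction.

Therefore $R_m(A_m)\in\{0,1\}$. Any improving vertex move would raise this value, so $A_m$ is a locally maximal cut.

**Scales.** Order the $n=m(2d+1)$ bits by level and encode them by $\pm1$. Put $\lambda_k=8^{1-j}$ for the bits of level $j$, and $\lambda_{n+1}=\lambda_n$. Such a bit occurs only in summands $j-1$, $j$ and $j+1$ of $\Phi$. Flipping it therefore changes $\Phi$ by an integer multiple of $\lambda_k$.

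If $k$ is the last bit of level $j$, let $f_k=64D_{j-1}-128d\,R_j(A_j)$, with $D_0=0$, and add $8D_m$ when $j=m$. Let all other $f_k$ be zero. Then $f_k$ depends only on the first $k$ bits, and $\Phi=\sum_k\lambda_kf_k$.

Iterated addition and comparison of binary integers have efficiently constructible circuits of constant depth and polynomial size over Boolean and majority gates [5]. So each $f_k$ is an affine combination, with polynomially bounded coefficients, of the outputs of such a circuit.

**Extension.** On $0/1$ inputs, each gate has the form $\mathbf 1[\ell\ge1]$ for an integer affine form $\ell$. Replace it by $S(\ell)$ and use the inputs $(1+x_i)/2$. This gives a smooth circuit $\bar f_k$ that agrees with $f_k$ on $\{\pm1\}^k$. Set

$$F_k(x)=\sum_{i\le k}\Big(\frac{1+x_i}2\,\bar f_k(x)\big|_{x_i=1}+\frac{1-x_i}2\,\bar f_k(x)\big|_{x_i=-1}\Big)-(k-1)\bar f_k(x).$$

Products can be written using squares, so $F_k$ is a smooth circuit.

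On an edge in direction $i\le k$, every summand other than the $i$-th equals $\bar f_k(x)$ and cancels against the last term. Thus $F_k$ interpolates $f_k$ linearly along every edge. Consequently $g_k$ is constant on each edge in direction $k$. If $z$ and $z'$ are its endpoints, then

$$z_kg_k(z)=\frac{\Phi(z)-\Phi(z')}{2\lambda_k}.$$

Both claims follow.

### A.2 Proof of Lemma 2

Each $T_k$ is a layered circuit of constant depth, built from the smooth units and two units $\kappa$. It copies the surviving variables and increases $|a|$ and $|\mu|$ by at most $P$. Hence, if every block has error at most $1/(n+2)$, all states remain polynomially bounded and all copied variables remain in $[-3,3]$. Choose a polynomially bounded $K$ that exceeds by one the absolute values of all state coordinates and of all arguments of units on such states.

We replace the units by groups of neurons, using a mesh $\Delta$. Between consecutive blocks we insert a layer with exactly one neuron per state coordinate. There are no skip connections, so every perturbed network factors through these layers. This defines the maps $\tilde T_k$.

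**ReLU.** A state coordinate $t$ is represented by $\sigma(t+K)-K$, and the units $\kappa=\sigma$ are kept. With $v_l=-K+l\Delta$ ranging over a grid that covers $[-K,K]$, replace every other unit $\psi$ by

$$\psi(-K)+\psi'(-K)\big(\sigma(t+2K)-K\big)+\sum_l\big(\psi'(v_{l+1})-\psi'(v_l)\big)\,\sigma(t-v_l).$$

On $[-K,K]$ this is within $P\Delta$ of $\psi$. If the preactivations of its neurons are shifted individually by at most $\epsilon_0$, the effective slope of the group is within $P(\Delta+\epsilon_0)$ of $\psi'(t)$. Indeed, only neurons with $|t-v_l|\le\epsilon_0$ are affected, and each has a coefficient of size at most $P\Delta$.

Induction over the constantly many layers of a block bounds all errors in preactivations and outputs by

$$\epsilon_0=P\Delta+\operatorname{poly}(P,1/\Delta)\,\delta.$$

A backpropagated derivative within a block is a sum over polynomially many paths of bounded length. Restoring the unperturbed weights while keeping the slopes changes it by at most $\operatorname{poly}(P,1/\Delta)\delta$. With the unperturbed weights, each group acts as a single unit with its effective slope. The derivative is therefore within $P\Delta+\operatorname{poly}(P,1/\Delta)\delta$ of the ideal one computed with the same slopes at the two $\kappa$ neurons. The same argument applies to derivatives with respect to these neurons' activations. Let $(1+s_k)/2$ and $\beta_k$ be their slopes, and let $\zeta_k$ be the preactivation of the second.

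**Smooth activations.** A state coordinate $t$ is represented by $(\varphi(\Delta t)-\varphi(0))/(\Delta\varphi'(0))$. On $[-K,K]$ this is within $P\Delta$ of the identity in $C^2$.

Let $j=1$ for tanh and $j=2$ for the other activations. Then $\varphi^{(j)}$ decays exponentially and has a nonzero integral $I$. Cut off a unit $\psi$, which may be $\kappa$, smoothly outside $[-K,K]$. Its second derivative is Lipschitz with constant $\operatorname{poly}(P,1/r)$. Integration by parts gives

$$\frac{\Delta^{j-1}}I\int\psi^{(j)}(v)\,\varphi\Big(\frac{t-v}\Delta\Big)dv=\frac1{I\Delta}\int\psi(v)\,\varphi^{(j)}\Big(\frac{t-v}\Delta\Big)dv.$$

The right side is a mollification of $\psi$, with $C^2$ error $\operatorname{poly}(P,1/r)\Delta$. On the left, the integrand and its first two derivatives in $t$ are Lipschitz in $v$, with constants polynomial in $P$, $1/r$ and $1/\Delta$. A Riemann sum with polynomially many terms therefore achieves the same error. Each term is one neuron.

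Composition through constantly many layers enlarges these errors by a factor $\operatorname{poly}(P,1/r)$. A $\delta$-perturbation adds a $C^2$ error of $\operatorname{poly}(P,1/r,1/\Delta)\delta$.

**Choice of parameters.** In both cases, choosing first $\Delta$ and then $\delta$ makes each block accurate to any prescribed inverse polynomial. Copying errors add up over the blocks. Since $\nabla F_k$ is polynomially Lipschitz, it may be evaluated at $\hat x$ instead of at $w^k$, with an error of the same kind. This proves all four items. Finally, round the parameters to multiples of $\delta/2$ and halve $\delta$.

### A.3 Proof of Lemma 3

For smooth activations this is the usual first-order condition. For ReLU, let $\partial$ denote the limiting subdifferential and $N_X$ the normal cone. We use three facts about locally Lipschitz maps [21, Theorems 8.15 and 10.49, Corollary 10.9]:

- A local minimum $x$ of $f$ on $X$ satisfies $0\in\partial f(x)+N_X(x)$.
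- $\partial(f_1+f_2)\subseteq\partial f_1+\partial f_2$.
- $\partial(f\circ\Psi)(x)\subseteq\bigcup_{p\in\partial f(\Psi(x))}\partial\langle p,\Psi\rangle(x)$.

Applying them layer by layer gives a backpropagated gradient $G$ with $-G-\nabla e(x)\in N_X(x)$. A neuron that receives the coefficient $c$ passes on an element of $\partial(c\sigma)$ at its preactivation. At zero this set is $[0,c]$ for $c\ge0$, and $\{c,0\}$ for $c<0$. This gives the claimed slopes.

### A.4 Proof of Lemma 4

By Lemma 2 and (5), the following identities hold, each with error at most $\varepsilon\|p_{l-1}\|$:

$$\begin{aligned}
\pi_l&=\vartheta_l\pi_{l-1},\qquad\qquad \nu_l=\vartheta_l(1-\beta_l)\nu_{l-1},\\
q_{l,i}&=q_{l-1,i}+\pi_{l-1}\partial_iF_l(\hat x)\qquad(i<l),\\
q_{l,l}&=\pi_{l-1}\partial_lF_l(\hat x)-s_l\Big[\pi_{l-1}\big(\tfrac14+3Mt_l|t_l|\big)+3M(t_l)_+^2\beta_l\nu_{l-1}\Big].
\end{aligned} \tag{10}$$

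Moreover, $\pi_0=1\pm\varepsilon$, $\nu_0=-1\pm\varepsilon$, and $G_i=q_{n,i}\pm\varepsilon\|p_n\|$.

Put $C=B+8M$ and $\varepsilon_1=48C\varepsilon$, and assume $n\varepsilon_1\le1$. We prove by induction on $k$ that

$$|x_i|<2\ \ (i<k),\qquad \frac{\pi_{k-1}}{\lambda_k}=1\pm k\varepsilon_1,\qquad \frac{\nu_{k-1}}{\lambda_k}=-\Pi_k\pm k\varepsilon_1. \tag{11}$$

This holds for $k=1$. Assume it for some $k\le n$, and let $\Lambda=\max_{k-1\le l\le n}\|p_l\|$. The first line of (10) gives

$$|\pi_l|,\ |\nu_l|\le2\lambda_k+n\varepsilon\Lambda\qquad(l\ge k-1).$$

We now bound $q_{l,i}$ for $l\ge k-1$.

- If $i\ge k$, sum (10) from block $i$ to block $l$.
- If $i<k$, sum (10) from block $l+1$ to the input, and use $|G_i|\le\varepsilon\lambda_n$. This holds by Lemma 3, because $|x_i|<2$.

The second case is where stationarity removes the larger scales. In both cases,

$$|q_{l,i}|\le\varepsilon\lambda_n+C(2\lambda_k+n\varepsilon\Lambda)+(n+1)\varepsilon\Lambda.$$

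Thus $\Lambda\le3C\lambda_k+\Lambda/2$, and hence

$$\Lambda\le6C\lambda_k. \tag{12}$$

Divide the first line of (10), with $l=k$, by $\lambda_{k+1}\ge\lambda_k/8$. By (12), the new error is at most $\varepsilon_1$. This proves the last two parts of (11) for $k+1$.

Also, $\pi_{l-1}=\lambda_l\pm P\varepsilon\lambda_k$ for all $l\ge k$. Summing (10) for the coordinate $k$ therefore gives

$$G_k/\lambda_k=g_k(\hat x)-s_ku_k\pm P\varepsilon. \tag{13}$$

If $|x_k|=2$, then $s_k=\operatorname{sign}x_k$, $t_k\le-1+\varepsilon$ and $u_k\le\frac14-2M$. Equation (13) would give $s_kG_k/\lambda_k\ge2M-B-1>1$, contradicting Lemma 3. So $|x_k|<2$, which completes the induction. Now $|G_k|\le\varepsilon\lambda_k$, and (13) yields (8).

For $k=1$, the derivation of (12) did not use stationarity. It therefore holds at every point of $X$ and for every slope choice. This gives $\|G\|\le7C$ throughout $X$ and proves conclusion 1 of Theorem 1.

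### A.5 Proof of Lemma 5

If $|\hat x_k|\ge\frac12$, then $|s_k|=1$. Otherwise $t_k>0$, and hence $u_k\ge\frac14$.

**ReLU.** By Lemmas 2 and 4, the derivatives of the output with respect to the two $\kappa$ neurons of block $k$ are

$$-2\lambda_k(u_k\pm P\varepsilon)\qquad\text{and}\qquad-\lambda_k(\Pi_k\pm P\varepsilon).$$

The first is negative when $|\hat x_k|<\frac12$, so Lemma 3 gives $|s_k|=1$. If $\Pi_k>\eta$, the second is negative and $\beta_k\in\{0,1\}$. If $\Pi_k\le\eta$, the claimed inequality is immediate.

**Smooth activations.** The point $x$ is interior, so the Hessian of $\tilde E$ at $x$ is positive semidefinite. We test it in a direction whose effect has scale $\lambda_k$. Dots denote first derivatives along an input direction $\dot x$.

By Lemma 2, block $l$ acts on tangents as follows, up to an error $\varepsilon\|\dot w^l\|$. It copies the tangents of the surviving variables. It multiplies $\dot a$ and $\dot\mu$ by factors in $[0,\vartheta_l]$ and adds at most $P$ times the largest variable tangent. The term added to $\dot\mu$ involves only $\dot{\hat x}_l$.

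Summing over the blocks gives $\|\dot w^l\|\le P\|\dot x\|$ and $\|\dot{\hat x}-\dot x\|\le P\varepsilon\|\dot x\|$. We can therefore choose $\dot x$ with $\|\dot x\|\le2$ so that $\dot{\hat x}$ is the $k$-th unit vector. Then $|\dot\mu_k|\le P\varepsilon$, and

$$\dot\zeta_k=-3M(t_k)_+^2s_k\pm P\varepsilon. \tag{14}$$

For $l<k$, put $U_l=\max(|\dot a_l|,|\dot\mu_l|)$ and $V_l=\max_{j\le l}\|\dot w^j\|$. Every variable that survives in $w^l$ has tangent zero when it is discarded. Its tangent in $w^j$, for $j\le l$, is thus at most $n\varepsilon V_l$. It follows that

$$U_{j-1}\le\vartheta_jU_j+P\varepsilon V_l\qquad(1\le j\le l).$$

Summing gives $V_l\le U_l+P\varepsilon V_l$, so $V_l\le2U_l$. In turn, $U_{l-1}\le(\vartheta_l+P\varepsilon)U_l$. Starting from $U_{k-1}\le P$, we obtain

$$\|\dot w^l\|\le P\lambda_k/\lambda_{l+1}\quad(l<k),\qquad\text{and hence}\qquad\sum_{l=1}^n\lambda_l\|\dot w^l\|^2\le P\lambda_k. \tag{15}$$

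The second derivative of $\tilde E$ along $\dot x$ is the sum over all blocks of $\langle p_{l-1},D^2\tilde T_l[\dot w^l,\dot w^l]\rangle$, with $p_{-1}=1$. The input and output blocks contribute at most $P\lambda_k$. Differentiate (5) twice and use Lemmas 2 and 4, inequality (4) and $\varepsilon\le r$. This shows that block $l$, for $1\le l\le n$, contributes at most

$$\lambda_l\Big(P\|\dot w^l\|^2-2u_l\,\kappa''(\hat x_l)\,\dot{\hat x}_l^{\,2}-\Pi_l\,\kappa''(\zeta_l)\,\dot\zeta_l^{\,2}\Big).$$

Both subtracted terms are nonnegative, because $\kappa''(\hat x_l)\ne0$ implies $u_l\ge\frac14$. The total is nonnegative, so (15) gives

$$\kappa''(\hat x_k)\le P,\qquad \Pi_k\,\kappa''(\zeta_k)\,\dot\zeta_k^{\,2}\le P.$$

By (4), the first bound implies $1-s_k^2\le Pr$, so $|s_k|\ge\frac12$ for small $r$. If $\beta_k=0$, nothing remains to prove. Otherwise (7) and (14) give $|\dot\zeta_k|\ge1/P$. The second bound and (4) then yield $\omega_k(1-\beta_k)\le Pr$. This is at most $\eta$ for a sufficiently small inverse polynomial $r$.

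### A.6 Proof of Proposition 1

For an activation pattern $s$, let $\mathcal P_s\subseteq X$ be the polytope on which preactivation $i$ is nonnegative if $s_i=1$ and nonpositive if $s_i=0$. Let $V(s)$ be the minimum of the network over $\mathcal P_s$, or $+\infty$ if $\mathcal P_s$ is empty. Linear programming computes $V(s)$, and the pattern at the origin is feasible. Minimizing $V$ over feasible patterns under single flips is therefore in PLS.

Let $s$ be a local optimum, and let $x$ attain $V(s)$. Let $A$ be the set of neurons with zero preactivation at $x$, and let $I=\{i:|x_i|<2\}$. Near $x$ the other neurons are affine. The preactivations $z$ of the neurons in $A$ thus satisfy

$$z=b_A+c+Zx+L\sigma(z),$$

where $L$ is strictly triangular and $c$ is linear in the other biases. The output is affine in $(x,\sigma(z))$.

Suppose the columns $Z_I$ have rank less than $|A|$. Fix $v\ne0$ with $v^\top Z_I=0$. Then $v^\top(b_A+c+Z_{I^c}x_{I^c})=0$, where $x_{I^c}$ has entries $\pm2$. This puts the bias vector on one of finitely many hyperplanes, which we exclude.

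Otherwise we can solve for $|A|$ coordinates in $I$, and use $z$ and the remaining coordinates as local coordinates. In these, the output is a sum of univariate piecewise linear functions on a product domain. If $x$ is not a local minimum, changing a single one of these coordinates lowers the output. A small such move stays in $\mathcal P_s$ or in the polytope of a pattern one flip away. This contradicts the choice of $s$ and $x$.

### A.7 Proof of Theorem 2

All norms here are Euclidean. The point $x^{k+1}$ minimizes a quadratic majorant of $E$ that has curvature $\rho$ and is tight at $x^k$. Hence

$$E(x^{k+1})\le E(x^k)-\tfrac\rho2\|x^{k+1}-x^k\|^2. \tag{16}$$

For $u\ge1$, set

$$R=uN(K+\sqrt{3n}),\qquad R'=2K^2NR,\qquad \epsilon=\frac{\gamma^2}{12N^2R^2R'u}.$$

We use three events.

**(a) All $\|w_i\|\le R$.** The $n$-th moment of $\|w_i\|$ is at most $(K+\sqrt{3n})^n$. By Markov's inequality, (a) fails with probability at most $u^{-n}$. On (a), every iterate $x^k$ with $k\ge1$ lies in the ball $\mathcal B$ of radius $R'$ about the origin.

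**(b) No ball of radius $\epsilon$ centered in $\mathcal B$ meets $2n$ of the hyperplanes $\langle w_i,x\rangle+b_i=0$.** Condition on weights that satisfy (a), and take an $\epsilon$-net of $\mathcal B$ with at most $(3R'/\epsilon)^n$ points. The hyperplanes pass within $2\epsilon$ of a given net point independently, each with probability at most $2\epsilon R/\gamma$. So (b) fails with probability at most

$$(3R'/\epsilon)^n\,N^{2n}\,(2\epsilon R/\gamma)^{2n}=u^{-n}.$$

**(c) Every nonzero $v\in\{-1,0,1\}^N$ with fewer than $2n$ nonzero entries satisfies $\|\sum_iv_i|\alpha_i|w_i\|>\rho\epsilon$.** The coordinates of this sum are independent Gaussians with standard deviation at least $\gamma/K$. So (c) fails with probability at most $(3N)^{2n}(K^2\epsilon/\gamma)^n\le u^{-n}$.

Assume that all three events hold, and that $\|x^{k+1}-x^k\|\le\epsilon$ for some $k\ge1$. By (b), the activation patterns at these two points differ in fewer than $2n$ places. If they agree, $x^{k+1}$ is a fixed point. If they do not, (9) and (c) give $\|x^{k+2}-x^{k+1}\|>\epsilon$. Thus, until termination, at least one of any two consecutive steps is longer than $\epsilon$.

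The energy varies by at most $4KR'^2$ on $\mathcal B$. By (16), there are at most $8K^2R'^2/\epsilon^2$ long steps after the first step. None of the events involves the starting point. Hence, for a polynomial $Q$ in $n,N,K$ and $1/\gamma$,

$$\Pr[T>Qu^{10}]\le3u^{-n}\qquad(u\ge1).$$

For $n\ge11$, integration gives $\mathbb E\,T\le31Q$. For $n\le10$, note that (16) makes the iterates distinct until termination. Each iterate after the start is determined by one of at most $(N+1)^n$ activation patterns, so $T\le(N+1)^{10}+1$.

Finally, the at most $2^N$ possible values of (9) do not depend on the biases. Almost surely none of them lies on a hyperplane. Near a fixed point $x^*$ we then have $E(x)=E(x^*)+\frac\rho2\|x-x^*\|^2$, so $x^*$ is a strict local minimum. □
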